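\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}_{\ast}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dM}{d_{\cM}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Par}[2]{\mathcal{P}_{#1\leftarrow #2}}
\newcommand{\Tra}[2]{\mathcal{T}_{#1\leftarrow #2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short complexity proof for the Riemannian proximal bundle method
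via one increasing ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\'iaz, Grimmer, and McPherson bounded the oracle complexity of a proximal
bundle method on Hadamard manifolds that uses only subgradients, retractions,
and transporters. Their proof adapts a Euclidean theorem for a constant
proximal parameter and applies it to each value produced by backtracking. We
give a short, self-contained proof that counts descent steps and backtracking
steps together: both increase the ratio of the proximal parameter to the
objective gap, and this ratio is bounded. We obtain their descent-step bound as
stated, their null-step bound with smaller constants, and their rates under
H\"older growth. We also obtain their backtracking bound, except in one
parameter range, where we show that it is off by one and correct it.
\end{abstract}

\section{Introduction}
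This paper concerns the problem
\[
  \min_{x\in\cM} f(x)
\]
for a Lipschitz, geodesically convex function $f$ on a Hadamard manifold $\cM$.
In computations, the exponential map and parallel transport of $\cM$ are
commonly replaced by a retraction and a transporter. D\'iaz, Grimmer, and
McPherson~\cite{DGM} designed a proximal bundle method that tolerates both
replacements. It lowers each transported cut by a shift that covers the
geometric errors, and it doubles the proximal parameter $\rho$ when the shift
is too large. Their main theorem \cite[Theorem~3.4]{DGM} says that the method
finds a point with objective gap at most $\eps$ in $\cO(\bar\rho\,\eps^{-3})$
oracle calls, with an explicit $\bar\rho=\cO(\eps^{-2})$.

The proof in \cite{DGM} has several layers. It compares each step with an exact
proximal step on $f$. It derives a null-step recurrence that allows $\rho$ to
change, taking the solution of a two-cut subproblem and a lemma on recurrences
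from \cite{DG}. It then states a Riemannian version of the constant-parameter
complexity theorem of \cite{DG}, whose proof is omitted, and sums the resulting
bounds over the values of $\rho$. This suggests a question.
\begin{center}
\fbox{\parbox{0.86\textwidth}{\centering\itshape
Can the whole run be counted at once, without a complexity theorem for constant
parameters?}}
\end{center}
It can. Let $\delta$ be the objective gap at the current center, and let $D$
bound the distance from the centers to the minimizers. We follow the ratio
\[
  y=\frac{\rho D^2}{\delta}.
\]
A descent step shrinks the denominator, and a backtracking step doubles the
numerator. Either one raises $y$ by a fixed multiple of $\min\{y,1\}$. It
remains to bound how large $y$ can become and how long it can stand still, and
each takes one short computation.

\subsection{Contributions}
\begin{itemize}
\item[] (\textbf{A direct proof of the main theorem})
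We prove the descent-step and null-step bounds of \cite[Theorem~3.4]{DGM} for
the same algorithm, the same class of models, and the same threshold $\trho$
(Theorem~\ref{thm:main}). The null-step constants $256/3$ and $192$ become
$224/3$ and $64$, and the bound now covers the descent steps too. The proof uses
no exact proximal point, no solution of a two-cut subproblem, and no earlier
result on bundle methods.

\item[] (\textbf{H\"older growth from the same lemmas})
The rates of \cite[Theorem~3.5]{DGM} follow from one dyadic sum for all growth
exponents (Theorem~\ref{thm:growth}). The phases of the parameter schedule need
not be located.

\item[] (\textbf{A correction to the backtracking count})
The bound $\lceil\log_2(\trho/\rho_0)\rceil_+$ stated in \cite{DGM} can fail
when $\rho_0$ and $\trho$ are both less than twice the Lipschitz constant. We
prove it outside this range. Inside the range we prove that at most one more
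doubling occurs, and we give an example in which it does.
\end{itemize}

\subsection{Related Work}
\paragraph{Proximal bundle methods}
Kiwiel~\cite{Kiwiel} proved the first $\cO(\eps^{-3})$ bound in Euclidean
space, and D\'iaz and Grimmer~\cite{DG} developed the analysis on which
\cite{DGM} rests. From these works we keep the idea that a null step reduces
the model proximal gap by a multiple of its square. Testing a proximal
subproblem on the segment toward a minimizer is classical
\cite[Lemma~7.12]{Rus}; Lin and Zhang~\cite[Proposition~3.1]{LinZhang} apply
this test directly to the model, as we do. Mixing old and new cuts with a weight
chosen for the analysis appears in Liang and Monteiro~\cite{LM}. Liao and
Zheng~\cite{LiaoZheng} recently gave a short Euclidean treatment of null steps
for fixed $\rho$, with better dependence on the descent parameter. It compares
objective values at consecutive candidates, so here it would call for a
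Lipschitz constant of $f$ composed with the retraction, which is not among the
constants of the theorem. What we add is the joint count of descents and
doublings, with one-step estimates sharp enough to recover the stated constants.

\paragraph{Hadamard optimization}
Zhang and Sra~\cite{ZS} proved rates for the subgradient method with exact
exponential maps. The Riemannian bundle methods of \cite{BHJ,HNP} come with
asymptotic guarantees. The algorithm, model conditions, and rates studied here
are all due to \cite{DGM}, which contains the only earlier proof of these rates
that we know.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:method} states the
method and the theorems, and Section~\ref{sec:proofs} proves them. The
appendices are not used in those proofs. Appendix~\ref{app:example} gives the
example with an extra doubling, and Appendix~\ref{app:model} checks that the
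three-cut model of \cite{DGM} meets the hypotheses.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\cM$ is a Hadamard manifold with distance $\dM$. Each exponential
map $\exp_x\colon T_x\cM\to\cM$ has a global inverse $\log_x$, and
$\norm{\log_x z}=\dM(x,z)$. Parallel transport along the geodesic from $z$ to
$x$ is a linear isometry $\Par{x}{z}\colon T_z\cM\to T_x\cM$.

The objective $f\colon\cM\to\RR$ is $G$-Lipschitz and convex along geodesics.
We write $g\in\partial f(x)$ if $f(\exp_x u)\ge f(x)+\ip{g,u}$ for all
$u\in T_x\cM$. Taking $u=g$ shows that $\norm{g}\le G$. The minimum value of
$f$ is $f_*$, its set of minimizers is $\cX$, and an \emph{$\eps$-minimizer} is
a point with $f(x)-f_*\le\eps$. We put
$\lceil a\rceil_+=\max\{0,\lceil a\rceil\}$ and $\lceil\log 0\rceil_+=0$.

\section{The Riemannian Bundle Method}\label{sec:method}
We recall the setting of \cite{DGM}. Fix a starting point $x_0$, an initial
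parameter $\rho_0>0$, and $\beta\in(0,1)$. Let $\delta_0=f(x_0)-f_*$.

\subsection{Assumptions on manifold primitives}
The method uses a retraction $R_x\colon T_x\cM\to\cM$ and a transporter
$\Tra{x}{z}\colon T_z\cM\to T_x\cM$, defined for all $x,z\in\cM$.

\begin{assumption}\label{as:primitives}
The sublevel sets of $f$ are bounded, and the sectional curvature of $\cM$ is
at least some $K_{\min}\in(-\infty,0]$. There are constants $C_R,C_T\ge0$ with
\begin{align}
  \dM(\exp_x v,R_x(v))&\le C_R\norm{v}^2
  &&\text{if } f(x)\le f(x_0)\text{ and }\norm{v}\le G/\rho_0,
  \label{eq:retraction}\\
  \norm{\Tra{x}{z}(w)-\Par{x}{z}w}&\le C_T\norm{w}\,\dM(x,z)
  &&\text{for all } x,z\in\cM\text{ and }w\in T_z\cM.
  \label{eq:transporter}
\end{align}
\end{assumption}

This follows from Assumptions~1--4 of \cite{DGM}, with the same constants. It
makes $\cX$ nonempty and compact. Define
\[
  C=2\sqrt{-K_{\min}}+C_R+2C_T,\qquad
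  A=\frac{16C(1+C_R)^2G^3}{1-\beta},
\]
\[
  H=\Bigl(1+C_T\Bigl[\frac{2G}{\rho_0}
       +C_R\Bigl(\frac{2G}{\rho_0}\Bigr)^2\Bigr]\Bigr)G .
\]
In the notation of \cite{DGM}, $G=G_f$ and $H=h_{\mathrm b}(\rho_0)G_f$.

\subsection{Algorithmic Statement}
The method stores a center $x$, a subgradient $g\in\partial f(x)$, a convex
model $\hf\colon T_x\cM\to\RR$, and a parameter $\rho$. It starts from $x=x_0$,
$\rho=\rho_0$, and $\hf(u)=f(x_0)+\ip{g,u}$. A \emph{trial} computes
\[
  v=\argmin_{u\in T_x\cM}\Bigl\{\hf(u)+\frac\rho2\norm{u}^2\Bigr\},
  \qquad z=R_x(v),\qquad g_z\in\partial f(z),
\]
and then the predicted decrease, the model proximal gap, and the shift:
\[
  \Gamma=f(x)-\hf(v),\qquad
  \Delta=\Gamma-\frac\rho2\norm{v}^2,\qquad
  \kappa=C\norm{g_z}(r+C_Rr^2)^2,
  \quad\text{where } r=\frac{2\norm{g}}{\rho}.
\]
Algorithms~2 and~3 of \cite{DGM} amount to repeating the following.

\begin{center}
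\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1.} Perform a trial and take the first step that applies.
\begin{enumerate}
\item \emph{Descent step.} If $f(x)-f(z)\ge\beta\Gamma$, replace $(x,g)$ by
$(z,g_z)$ and choose a new model.
\item \emph{Null step.} If $\kappa\le\frac{1-\beta}{2}\Delta$, keep $(x,g)$ and
choose a new model.
\item \emph{Backtracking step.} Otherwise double $\rho$ and keep everything
else.
\end{enumerate}}}
\end{center}

A trial that leads to backtracking is \emph{rejected}. The other trials are the
\emph{iterations}. A superscript $+$ refers to the next iteration.

\subsection{Model Assumptions}
The next hypothesis is Assumption~5 of \cite{DGM}. The initial model satisfies
it by the definition of a subgradient.

\begin{assumption}\label{as:model}
At every iteration,
\begin{align}
  \hf(u)&\ge f(x)+\ip{g,u} &&\text{for all } u\in T_x\cM, \label{eq:anchor}\\
  \hf(u)&\le f(\exp_x u) &&\text{if }\norm{u}\le2\norm{g}/\rho.
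  \label{eq:minorant}
\end{align}
After a null step, with $\hat g=\Tra{x}{z}(g_z)$, the next model satisfies
\begin{equation}\label{eq:cuts}
  \hf^+(u)\ge\max\bigl\{f(z)-\kappa+\ip{\hat g,u-v},\;
                        \hf(v)-\rho\ip{v,u-v}\bigr\}
  \quad\text{if }\norm{u}\le2\norm{g}/\rho^+.
\end{equation}
\end{assumption}

\subsection{Guarantees}
\textbf{Convergence Under Backtracking.}
The threshold used in \cite{DGM} is
\begin{equation}\label{eq:threshold}
  \trho(\eps,D)=\max\Bigl\{\frac{AD^2}{\eps^2},\,
  \Bigl(\frac{AGD^2}{\eps^2}\Bigr)^{1/3},\,
  \Bigl(\frac{A}{\eps}\Bigr)^{1/2},\,
  \Bigl(\frac{AG}{\eps}\Bigr)^{1/4}\Bigr\}.
\end{equation}
If $\eps\ge\delta_0$, no steps are needed, so we assume $0<\eps<\delta_0$.

\begin{theorem}\label{thm:main}
Run Algorithm~1 under Assumptions~\ref{as:primitives} and~\ref{as:model}. Let
$D$ be the supremum of $\dist(x,\cX)$ over the centers, and put
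$\trho=\trho(\eps,D)$ and $\bar\rho=\max\{\rho_0,2\trho\}$. Then some center is
an $\eps$-minimizer, and the steps taken to reach the first one obey the
following bounds.
\begin{enumerate}
\item[(a)] The number of descent steps is at most
\[
  \Bigl\lceil\frac2\beta\log\frac{\delta_0}{\rho_0D^2}\Bigr\rceil_+
  +\frac{2\bar\rho D^2}{\beta\eps}.
\]
\item[(b)] The number of null and descent steps together is at most
\[
  \frac{224H^2}{3\beta(1-\beta)^2\rho_0^2D^2}
  +\frac{64H^2\bar\rho D^4}{\beta(1-\beta)^2\eps^3}.
\]
\item[(c)] The number of backtracking steps is at most
$\lceil\log_2(\trho/\rho_0)\rceil_+$ if $\max\{\rho_0,\trho\}\ge2G$ or $C_R=0$.
In every case it is at most $\lceil\log_2(\frac32\trho/\rho_0)\rceil_+$.
\end{enumerate}
\end{theorem}

The condition in (c) holds for all small $\eps$. The first bound in (c) is
stated in \cite{DGM} with no condition, and Appendix~\ref{app:example} shows
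that it is false in that generality.

\medskip
\noindent\textbf{Improved Rates with Growth.}
Suppose that $f(x)-f_*\ge\mu\dist(x,\cX)^p$ on $\cM$, where $\mu>0$ and
$p\ge1$. A center with gap $\delta$ is then within distance
$D_\delta=(\delta/\mu)^{1/p}$ of $\cX$. At such a center, the idealized schedule
of \cite{DGM} uses
\begin{equation}\label{eq:schedule}
  \rho=\max\bigl\{\trho(\delta,D_\delta),\;\delta/D_\delta^2\bigr\}.
\end{equation}
With this schedule there is no backtracking: a trial that fails the descent
test is a null step.

\begin{theorem}\label{thm:growth}
Assume this growth condition and run the method with the schedule
\eqref{eq:schedule}. Suppose that Assumptions~\ref{as:primitives}
and~\ref{as:model} hold and that $\rho\ge\rho_0$ throughout. As $\eps\to0$, the
numbers of descent steps and of null steps taken to reach an $\eps$-minimizer
are, respectively,
\[
  \begin{cases}
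    \cO(\log(1/\eps)), & 1\le p\le4/3,\\
    \cO(\eps^{-(3-4/p)}), & p>4/3,
  \end{cases}
  \qquad\text{and}\qquad
  \begin{cases}
    \cO(\log(1/\eps)), & p=1,\\
    \cO(\eps^{-(2-2/p)}), & 1<p\le4/3,\\
    \cO(\eps^{-(5-6/p)}), & p>4/3.
  \end{cases}
\]
\end{theorem}

In \cite{DGM} the parameters are assumed to be nondecreasing, which implies
$\rho\ge\rho_0$.

\section{Proofs}\label{sec:proofs}
Consider a center $x$ with gap $\delta=f(x)-f_*>0$, a parameter $\rho$, and any
number $D\ge\dist(x,\cX)$. Put
\[
  y=\frac{\rho D^2}{\delta},\qquad t=\min\{1,1/y\},
  \qquad\text{so that}\qquad
  t\delta=\min\Bigl\{\delta,\frac{\delta^2}{\rho D^2}\Bigr\}.
\]

\subsection{Key Lemmas and Proof Strategy}
Call a trial \emph{valid} if its model satisfies \eqref{eq:anchor} and lies
below $f\circ\exp_x$ on the ball of radius $\norm{g}/\rho$. Every iteration is
valid. Because of the factor $2$ in \eqref{eq:minorant}, so is a trial rejected
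immediately before an iteration.

\medskip
\noindent(i) \textbf{The model predicts a fraction of the gap.}
\begin{lemma}\label{lem:trial}
Every valid trial satisfies
\[
  \norm{v}\le\frac{\norm{g}}{\rho},\qquad
  \frac{t\delta}{2}\le\Delta\le\frac{G^2}{2\rho},\qquad
  \Gamma\ge\frac34t\delta .
\]
\end{lemma}

In particular, descent steps strictly decrease $f$. A \emph{stage} is a maximal
string of consecutive iterations with the same center and the same parameter.
The ratio $y$ is constant on a stage, and only the last iteration of a stage
can be a descent step.

\medskip
\noindent(ii) \textbf{Stages are short.}
\begin{lemma}\label{lem:stage}
Let $0<\theta\le(1-\beta)/2$. If every null step of a stage satisfies
$\kappa\le(1-\beta-\theta)\Delta$, then the stage has at most
$8H^2/(\theta^2\rho t\delta)$ iterations.
\end{lemma}

\noindent(iii) \textbf{A large parameter makes the shift small.}
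\begin{lemma}\label{lem:shift}
A valid trial with $\delta\ge\eps$ and $\rho\ge\trho=\trho(\eps,D)$ satisfies
\[
  \kappa\le\frac32\cdot\frac{\trho}{\rho}\cdot\frac{1-\beta}{2}\Delta .
\]
The factor $3/2$ can be omitted if $\rho\ge2G$ or $C_R=0$.
\end{lemma}

A valid trial stays valid when $\rho$ grows, so Lemma~\ref{lem:shift} also shows
that backtracking stops. In the proof of Theorem~\ref{thm:main},
Lemma~\ref{lem:shift} bounds $y$, Lemma~\ref{lem:trial} makes $y$ grow from one
stage to the next, and Lemma~\ref{lem:stage} gives the cost of each stage.

\subsubsection{Proof of Lemma~\ref{lem:trial}}
Optimality of $v$ means that $-\rho v\in\partial\hf(v)$, that is,
\begin{equation}\label{eq:optimality}
  \hf(u)\ge\hf(v)-\rho\ip{v,u-v}\qquad\text{for all }u\in T_x\cM .
\end{equation}
Taking $u=0$ and using \eqref{eq:anchor} at $v$, we get
$f(x)\ge\hf(0)\ge f(x)+\ip{g,v}+\rho\norm{v}^2$. Hence
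$\norm{v}\le\norm{g}/\rho$. Also by \eqref{eq:anchor},
$\Delta\le-\ip{g,v}-\frac\rho2\norm{v}^2\le G^2/(2\rho)$.

Now let $u=t\log_xx_*$, where $x_*$ is a minimizer nearest to $x$. Since
$ty\le1$ and $g\in\partial f(x)$,
\[
  \rho\norm{u}^2\le t^2y\delta\le t\delta\le\norm{g}\,\norm{u}.
\]
Thus $\norm{u}\le\norm{g}/\rho$, so validity and geodesic convexity give
$\hf(u)\le f(\exp_xu)\le f(x)-t\delta$. Comparing $v$ with $u$ in the
subproblem yields $\Delta\ge t\delta-\frac\rho2\norm{u}^2\ge t\delta/2$. From
\eqref{eq:optimality},
\[
  \Gamma\ge t\delta+\rho\norm{v}^2-\rho\ip{v,u}
  \ge t\delta-\frac\rho4\norm{u}^2\ge\frac34t\delta . \tag*{$\square$}
\]

\subsubsection{Proof of Lemma~\ref{lem:stage}}
Take two consecutive iterations of the stage. The first is a null step. Since
$\norm{v}\le G/\rho_0$, \eqref{eq:retraction} gives
$\dM(x,z)\le\norm{v}+C_R\norm{v}^2$, and then \eqref{eq:transporter} gives
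$\norm{\hat g}\le H$. Since the descent test failed, the new cut exceeds the
old model at $v$ by
\[
  E:=f(z)-\kappa-\hf(v)\ge(1-\beta)\Gamma-\kappa
  \ge\theta\bigl(\Delta+\rho\norm{v}^2\bigr).
\]
By Lemma~\ref{lem:trial}, \eqref{eq:cuts} applies at $u=v^+$. Average its two
cuts with weights $\lambda$ and $1-\lambda$, where $0\le\lambda\le\theta$, and
add $\frac\rho2\norm{v^+}^2$. With $e=v^+-v$, this gives the first line of
\begin{align*}
  \Delta-\Delta^+
  &\ge\lambda E+\lambda\ip{\hat g+\rho v,e}+\frac\rho2\norm{e}^2\\
  &\ge\lambda E-\frac{\lambda^2}{2\rho}\norm{\hat g+\rho v}^2\\
  &\ge\lambda\theta\bigl(\Delta+\rho\norm{v}^2\bigr)
      -\lambda^2\Bigl(\frac{H^2}{\rho}+\rho\norm{v}^2\Bigr)
   \;\ge\;\lambda\theta\Delta-\frac{\lambda^2H^2}{\rho}.
\end{align*}
Choose $\lambda=\theta\rho\Delta/(2H^2)$, which lies in $[0,\theta]$ because
$0<\rho\Delta\le G^2/2$. Then $\Delta-\Delta^+\ge\sigma\Delta^2$ with
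$\sigma=\theta^2\rho/(4H^2)$. As $0<\Delta^+\le\Delta$, it follows that
$1/\Delta^+\ge1/\Delta+\sigma$.

The first iteration of the stage has $1/\Delta\ge2\rho/G^2\ge\sigma$. The $n$th
therefore has $n\sigma\le1/\Delta\le2/(t\delta)$, which is the claimed bound on
$n$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:shift}}
Let $\omega=(1+2C_RG/\rho)/(1+C_R)$. Since $\norm{g},\norm{g_z}\le G$,
\begin{equation}\label{eq:shift}
  \kappa\le\frac{1-\beta}{4}\cdot\frac{A\omega^2}{\rho^2}.
\end{equation}
The first and third terms of \eqref{eq:threshold}, together with $\rho\ge\trho$
and Lemma~\ref{lem:trial}, give
\[
  \frac{A}{\rho^2}
  \le\frac{\trho}{\rho}\min\Bigl\{\eps,\frac{\eps^2}{\rho D^2}\Bigr\}
  \le\frac{\trho}{\rho}\,t\delta\le\frac{2\trho}{\rho}\Delta .
\]
It remains to bound $\omega^2$. If $\rho\ge2G$ or $C_R=0$, then $\omega\le1$.
In general, $\eps\le\delta\le GD$ implies
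$\rho\ge AD^2/\eps^2\ge A/G^2\ge16C_RG$, so $\omega^2\le(9/8)^2<3/2$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
We consider only the part of the run in which $\delta>\eps$.

\medskip
\noindent\textbf{Bounding Doubling Steps.}
A trial rejected immediately before an iteration is valid and has
$\kappa>\frac{1-\beta}{2}\Delta$. By Lemma~\ref{lem:shift}, its parameter is
less than $\frac32\trho$, and less than $\trho$ under the condition in (c).
Trials rejected earlier have smaller parameters. The $k$th backtracking step of
the run rejects the parameter $2^{k-1}\rho_0$, so (c) follows. Moreover,
$\rho\le\max\{\rho_0,3\trho\}\le\frac32\bar\rho$ throughout.

\medskip
\noindent\textbf{Bounding Descent and Null Steps.}
Let $y_0,y_1,\dots$ be the ratios of the successive stages. If a stage ends with
a descent step, Lemma~\ref{lem:trial} shows that the next gap is at most
$(1-\frac34\beta t)\delta$, and $\rho$ does not decrease. Otherwise the center
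stays and $\rho$ at least doubles. In both cases $y$ is multiplied by at least
$1+\frac34\beta t$. Therefore
\begin{equation}\label{eq:ratio}
  y_{j+1}\ge y_j+\frac34\beta\min\{y_j,1\},
  \qquad
  \frac{\rho_0D^2}{\delta_0}\le y_j\le\frac{3\bar\rho D^2}{2\eps}.
\end{equation}
By Lemma~\ref{lem:stage} with $\theta=(1-\beta)/2$, a stage has at most
$L/(\rho t\delta)$ iterations, where $L=32H^2/(1-\beta)^2$.

\emph{Stages with $y_j<1$.} Their ratios grow by a factor of at least
$1+\frac34\beta\ge e^{\beta/2}$. So there are at most
$\lceil\frac2\beta\log(\delta_0/(\rho_0D^2))\rceil_+$ of them, and their ratios
sum to at most $\sum_{k\ge0}(1+\frac34\beta)^{-k}\le7/(3\beta)$. Each has at
most $L/(\rho\delta)\le Ly_j/(\rho_0^2D^2)$ iterations.

\emph{Stages with $y_j\ge1$.} The $k$th of these has ratio at least
$1+\frac34\beta(k-1)\ge\frac34\beta k$. So there are at most
$2\bar\rho D^2/(\beta\eps)$ of them. Each has at most $LD^2/\eps^2$ iterations.

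A stage contains at most one descent step, so adding the two stage counts
gives~(a). The total number of iterations is at most
\[
  \frac{7}{3\beta}\cdot\frac{L}{\rho_0^2D^2}
  +\frac{2\bar\rho D^2}{\beta\eps}\cdot\frac{LD^2}{\eps^2}.
\]
This is the bound in (b). Since it is finite, the run reaches an
$\eps$-minimizer. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:growth}}
A stage now consists of all the iterations at one center. Apply the lemmas there
with $D=D_\delta$, so that $y\ge1$ by \eqref{eq:schedule}.
Lemma~\ref{lem:shift}, with $\delta$ in place of $\eps$, gives
$\kappa\le\frac34(1-\beta)\Delta$. By Lemma~\ref{lem:stage} with
$\theta=(1-\beta)/4$, the stage has
$\cO(D_\delta^2/\delta^2)=\cO(\delta^{-(2-2/p)})$ iterations.

The five terms of \eqref{eq:schedule} are constant multiples of powers of
$\delta$, with exponents
\[
  a=2/p-2,\qquad a/3,\qquad -1/2,\qquad -1/4,\qquad b=1-2/p .
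\]
Since $a\le0$ and $a+b=-1$, the least exponent is $\min\{a,b\}$. Hence, for
$\delta\le\delta_0$,
\[
  y=\mu^{-2/p}\rho\,\delta^{-b}=\cO(\delta^{-q}),
  \qquad q:=\max\{0,b-a\}=\max\{0,3-4/p\}.
\]
By Lemma~\ref{lem:trial}, each descent step lowers the gap by at least
$\frac34\beta\delta/y$. For $\eta\le\delta_0$, the number of centers with gap in
$(\eta,2\eta]$ is therefore $\cO(\eta^{-q})$, and they account for
$\cO(\eta^{-(q+2-2/p)})$ iterations. Sum these bounds over
$\eta=\eps,2\eps,4\eps,\dots$ up to $\delta_0$. The sum of $\eta^{-s}$ is
$\cO(\eps^{-s})$ if $s>0$ and $\cO(\log(1/\eps))$ if $s=0$. Taking $s=q$ and
$s=q+2-2/p$ gives all the stated rates. \hfill$\square$

\appendix

\section{An Extra Doubling Can Occur}\label{app:example}
In the case $\rho<2\norm{g}$, the proof of \cite[Lemma~4.4]{DGM} bounds the
shift by a multiple of $\rho^{-3}$, although the shift has a term of order
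$\rho^{-4}$. This affects the backtracking count. We construct a run with
$\trho=\rho_0$ that backtracks before it finds an $\eps$-minimizer, whereas the
bound in \cite{DGM} would allow no backtracking.

Let $\cM=\RR^3$ with exact primitives and $K_{\min}=0$. Any positive error
constants are admissible, and we take $C_R=C_T=c$ with $c>0$ sufficiently small.
Put $b=375c(1+c)^4$ and
\[
  f(w)=40|w_1|+30\max\{|w_2|,|w_3|\},\qquad x_0=(5,0,0),\qquad g=(40,30,0),
\]
\[
  G=50,\qquad\beta=1-b,\qquad\rho_0=10,\qquad\eps=\frac{200}{1+c}<\delta_0=200 .
\]
Then $A=16000/(1+c)^2$. The run below has $D=5$, so \eqref{eq:threshold} gives
$\trho=10=\rho_0$. Whenever $\rho=10$ and $\norm{g}=\norm{g_z}=50$, the shift is
\[
  \kappa_0=15000c(1+10c)^2=40b\bigl(1+16c+\cO(c^2)\bigr).
\]

The first trial has $z=(1,-3,0)$, $g_z=(40,-30,0)$, $f(x_0)-f(z)=70$,
$\Gamma=250$, and $\Delta=125$. It is a null step. Choose the next model to be
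\[
  \hf(u)=200+40u_1+\max\{30u_2,\;-30u_2-\kappa_0,\;bu_2+100bu_3\}.
\]
Its first two pieces are the cuts required by \eqref{eq:anchor} and
\eqref{eq:cuts}, and $\hf(u)\le f(x_0+u)$ for all $u$. Let $s=(40,b,100b)$. For
every $\rho\ge10$, the third piece is the largest at $-s/\rho$, so $v=-s/\rho$.
The second trial, with $\rho=10$, thus has $z=(1,-b/10,-10b)$,
$g_z=(40,0,-30)$, and $\Gamma=2\Delta=\norm{s}^2/10$. Consequently,
\[
  f(x_0)-f(z)=160-300b<160(1-b)\le\beta\Gamma,
  \qquad
  \frac{1-\beta}{2}\Delta=40b\bigl(1+\cO(c^2)\bigr)<\kappa_0 .
\]
Both tests fail, and the method backtracks at $x_0$.

By Lemma~\ref{lem:shift}, this backtracking stops. The accepted candidate
$x_0-s/\rho$ has norm at most $5$. From then on use the exact models
$\hf(u)=f(x+u)$, which satisfy Assumption~\ref{as:model}. Each later candidate
is a Euclidean proximal point of $f$, so it is no farther than its center from
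the minimizer $0$. Hence $D=5$, as required.

One can also repair the count by changing the threshold. For $\rho<2G$ we have
$\omega\le2G/\rho$ in \eqref{eq:shift}. If $AG$ is replaced by $4AG^2$ in the
second and fourth terms of \eqref{eq:threshold}, then $\rho\ge\trho$ always
gives $A\omega^2/\rho^2\le\min\{\eps,\eps^2/(\rho D^2)\}\le2\Delta$. With that
threshold the bound $\lceil\log_2(\trho/\rho_0)\rceil_+$ needs no condition.

\section{The Three-Cut Model}\label{app:model}
Assumption~\ref{as:model} is a hypothesis of the theorems, both here and in
\cite{DGM}. For completeness we check that it can be met with three cuts. The
argument is that of \cite[Lemma~3.1]{DGM}, which follows \cite{AOBL}. It uses
two standard comparison facts \cite[Chapter~11]{Lee}. First, $\log_x$ is
$1$-Lipschitz. Second, at a point $x$ the function $\frac12\dM^2(\cdot,w)$ has
gradient $-\log_xw$, and its Hessian has eigenvalues in
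$[1,\ell\coth\ell]\subseteq[1,1+\ell]$, where
$\ell=\sqrt{-K_{\min}}\,\dM(x,w)$ and $0\coth0$ means $1$.

At a new center, let the model be the affine function in \eqref{eq:anchor}.
After a null step, let it be the maximum of that function and the two cuts in
\eqref{eq:cuts}. Only \eqref{eq:minorant} needs proof, and we argue by
induction. Its ball does not grow while the center is fixed. The function in
\eqref{eq:anchor} lies below $f\circ\exp_x$ everywhere, and the second cut in
\eqref{eq:cuts} lies below the previous model by \eqref{eq:optimality}.

For the first cut, let $\alpha=r+C_Rr^2$, $\norm{u}\le r$, $w=\exp_xu$, and
$\xi=\log_xz$. By Lemma~\ref{lem:trial} and \eqref{eq:retraction}, the vectors
$u$, $v$, and $\xi$ have norm at most $\alpha$. For $\tau\in[0,1]$ put
$\gamma(\tau)=\exp_x(\tau\xi)$ and
$V(\tau)=\Par{x}{\gamma(\tau)}\log_{\gamma(\tau)}w$. Then $V(0)=u$. Since
$\dM(\gamma(\tau),w)\le2\alpha$, the Hessian bound gives
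$\norm{V'(\tau)+\xi}\le2\sqrt{-K_{\min}}\,\alpha^2$. Since $\log_x$ is
$1$-Lipschitz, $\norm{\xi-v}\le C_R\alpha^2$. Hence
\[
  \norm{V(1)-(u-v)}\le\bigl(2\sqrt{-K_{\min}}+C_R\bigr)\alpha^2 .
\]
Also, \eqref{eq:transporter} gives
$\norm{\hat g-\Par{x}{z}g_z}\,\norm{u-v}\le2C_T\norm{g_z}\alpha^2$. The
subgradient inequality at $z$ now yields
\[
  f(\exp_xu)\ge f(z)+\ip{\Par{x}{z}g_z,V(1)}
  \ge f(z)+\ip{\hat g,u-v}-C\norm{g_z}\alpha^2 .
\]
Since $C\norm{g_z}\alpha^2=\kappa$, this proves \eqref{eq:minorant}.

\end{document}
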